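# A Short Convergence Proof for Accelerated Stabilized Proximal Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated-SPDO (Takezawa, Jiang, Rodomanov and Stich, 2025) exploits the similarity of local functions to save communication while solving its subproblems only coarsely. Its original analysis couples several error recursions and treats convex and strongly convex problems separately. We give a single short proof for both cases, using only the standard potential of accelerated methods. The gradient tracking error needs no recursion of its own: it is bounded by recent step lengths, the disagreement between nodes, and a term that the usual descent inequality discards. The proof covers the original parameters and shows that the number of gossip steps per round need not depend on the target accuracy or on the strong convexity constant. We also correct the gossip subroutine, whose printed form fails on some admissible mixing matrices.

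## 1. Introduction

In decentralized optimization, $n$ nodes minimize the average of their loss functions by exchanging vectors with their neighbors. When the losses are similar, a node can replace some communication by local work on a proximal subproblem. Takezawa et al. (2025), cited below as TJRS, developed this idea into Accelerated-SPDO. Their main result (Theorems 5 and 6 of TJRS) is an accelerated rate governed by the average dissimilarity $\delta$ in place of the smoothness constant $L$, at a cost of $\mathcal O(\sqrt{L/\delta})$ local gradients per round.

Their proof follows the tracking error and two consensus errors, and in the convex case also the distance between two sequences of iterates. These quantities enter two different potentials, and the argument takes fourteen lemmas. We know of no other proof. This leads us to ask: *is the potential of the centralized method already enough?* We show that it is. Our contributions are as follows.

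- We prove the theorem by one argument for all $\mu\ge0$. It uses one lemma on the coefficients, one descent inequality and two applications of the triangle inequality.
- We obtain it under weaker conditions on the parameters (Table 1). For convex problems, this removes a factor $\log(1/\epsilon)$ from the communication complexity.
- We prove the required gossip estimate directly. The estimate quoted in TJRS fails for some matrices with an eigenvalue near $-1$. Changing the first gossip step repairs this at no cost.

**Table 1.** The two analyses of Accelerated-SPDO. Here $M$ is the number of gossip steps, $1-\rho$ is the spectral gap, and $D$ is the initial distance to a minimizer.

| | TJRS | This paper |
|---|---|---|
| Proximal parameter $\lambda$ | $96\delta$ if $\mu>0$, $208\delta$ if $\mu=0$ | any $\lambda\ge20\delta$ |
| Squared relative residual | $\lambda^2/352$ | $\lambda^2/81$ |
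| $M\sqrt{1-\rho}$ for $\mu>0$ | $4\log\frac{18L^2(192\delta+\mu)}{\mu\delta^2}$ | $\frac32\log\frac{12L}{\delta}$ |
| $M\sqrt{1-\rho}$ for $\mu=0$ | $\frac32\log\max\{\frac{12L}{\delta},\frac{20384\delta D^2}{\epsilon}\}$ | $\frac32\log\frac{12L}{\delta}$ |
| Potentials | two, with five and six terms | one, with two terms |

**Notation:** A *stack* $x=(x_1,\dots,x_n)$ holds one vector of $\mathbb R^d$ per node. Stacks carry the inner product $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. We identify $\xi\in\mathbb R^d$ with the constant stack $(\xi,\dots,\xi)$, which has the same norm. We write $\bar x=\frac1n\sum_ix_i$ and $\Pi x=x-\bar x$. These are complementary orthogonal projections. The subscript $r$ denotes the round, and $x_{r,i}$ is the entry of $x_r$ at node $i$.

## 2. Related Work

**Proximal-point Methods:** Relative error criteria combined with an extragradient step go back to Solodov and Svaiter (1999), and were accelerated by Monteiro and Svaiter (2013). Jiang et al. (2024) applied them under similarity when exact averaging is available. TJRS extended that method to networks, improving on Accelerated SONATA (Tian et al., 2022). Our potential and the algebra of our descent lemma come from this line of work, as does the use of similarity to pass from local points to their average. The observation that only the contraction factor of the averaging step matters is from TJRS.

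**Decentralized Optimization:** Li and Lin (2021), who credit Tseng (2008), retain a Bregman divergence in the descent inequality to control the errors of accelerated gradient tracking. We carry this idea over to inexact proximal steps. Comparing weighted norms of whole error sequences is in the spirit of the small-gain analysis of Nedić et al. (2017).

**Accelerated Gossip:** The gossip recursion is that of Liu and Morse (2011). Ye et al. (2023) analyze such a recursion for positive semidefinite matrices. With a plain first step, it is the second-order Richardson method, whose analysis by Chebyshev polynomials is classical (Golub and Varga, 1961).

## 3. Problem Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$. For a stack $x$, put $G(x)=(\nabla f_i(x_i))_{i=1}^n$. The assumptions are those of TJRS.

**Assumption 1 (Strong Convexity).** Every $f_i$ is $\mu$-strongly convex, where $\mu\ge0$.

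**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Definition 1 (Similarity).** We let $\delta\in(0,L]$ be a number such that
$$\|\Pi(G(\xi)-G(\xi'))\|\le\delta\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in\mathbb R^d.\tag{1}$$

The entries of $\Pi G(\xi)$ are $\nabla f_i(\xi)-\nabla f(\xi)$, so (1) is the usual average similarity condition. It always holds with $\delta=L$.

**Assumption 3 (Spectral Gap).** The mixing matrix $W$ of the network is symmetric and doubly stochastic, and $\|\Pi Wx\|\le\rho\|\Pi x\|$ for all stacks $x$, where $\rho\in[0,1)$.

**Definition 2 (Averaging).** A map $P$ on stacks is *$q$-averaging* if $\overline{Px}=\bar x$ and $\|\Pi Px\|\le q\|\Pi x\|$ for all $x$.

**Evaluation Metric:** Communication is the number of multiplications by $W$. Computation is the number of gradients evaluated by each node. Numbers of rounds are rounded up to integers.

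## 4. Simplified Analysis of Accelerated-SPDO

Algorithm 1 is Algorithm 4 of TJRS written with stacks. Our $z_r$ and $w_r$ are their $x^{(r+1/2)}$ and $v^{(r+1/2)}$.

> **Algorithm 1 (Accelerated-SPDO).** Start from a constant stack $x_0=v_0$, with $h_{0,i}=\nabla f(\bar x_0)-\nabla f_i(\bar x_0)$, $A_0=0$ and $B_0=1$. For $r=0,1,\dots$:
>
> 1. Let $a_{r+1}>0$ solve $\lambda a_{r+1}^2=(A_r+a_{r+1})B_r$. Set $A_{r+1}=A_r+a_{r+1}$, $B_{r+1}=B_r+\mu a_{r+1}$ and $\tau_r=a_{r+1}/A_{r+1}$.
> 2. Set $y_r=(1-\tau_r)x_r+\tau_rv_r$.
> 3. If $r\ge1$, set $h_r=P(h_{r-1}+G(y_r))-G(y_r)$.
> 4. Node $i$ finds an approximate minimizer $z_{r,i}$ of $F_{i,r}(\xi)=f_i(\xi)+\langle h_{r,i},\xi\rangle+\frac\lambda2\|\xi-y_{r,i}\|^2$.
> 5. Set $g_r=G(z_r)+h_r$ and $w_r=(B_rv_r+\mu a_{r+1}z_r-a_{r+1}g_r)/B_{r+1}$.
> 6. Set $x_{r+1}=Pz_r$ and $v_{r+1}=Pw_r$.

> **Algorithm 2 (Fast Gossip).** Let $\gamma=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}$. Given $x^{(0)}=x$, iterate
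> $$x^{(m+1)}=(1+\gamma)Wx^{(m)}-\gamma x^{(m-1)}$$
> and return $Px=x^{(M)}$. The start is either **(a)** $x^{(-1)}=Wx$, or **(b)** $x^{(-1)}=x$ as in TJRS. Both use $M$ communications.

### 4.1 Convergence Analysis

Let $D=\|\bar x_0-x^\star\|$. Appendices A–C contain the proofs of the following results.

**Theorem 1.** *Consider Algorithm 1 under Assumptions 1 and 2, with $\lambda\ge20\delta$. Suppose that $P$ is $q$-averaging with*
$$q\le\tfrac1{24}(\delta/L)^{3/2},\tag{2}$$
*and that in every round*
$$\sum_{i=1}^n\|\nabla F_{i,r}(z_{r,i})\|^2\le\frac{\lambda^2}{81}\sum_{i=1}^n\|z_{r,i}-y_{r,i}\|^2.\tag{3}$$
*Then, for all $R\ge1$,*
$$f(\bar x_R)-f^\star\le\frac{D^2}{2A_R}.\tag{4}$$
*Under Assumption 3, Algorithm 2 satisfies (2) whenever*
$$M\ge M_0:=\frac{3}{2\sqrt{1-\rho}}\log\frac{12L}{\delta}.$$
*This holds for every $W$ with start (a), and for $W\succeq-\frac\rho2I$ with start (b). For $\lambda=\Theta(\delta)$, the resulting complexities are as follows.*

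***Strongly-convex Case:*** *If $\mu>0$, then $f(\bar x_R)-f^\star\le\epsilon$ after*
$$R=\mathcal O\left(\sqrt{\frac{\mu+\delta}{\mu}}\,\log\left(1+\sqrt{\frac{\min\{\mu,\delta\}D^2}{\epsilon}}\right)\right)\text{ rounds.}$$

***Convex Case:*** *If $\mu=0$, then $f(\bar x_R)-f^\star\le\epsilon$ after $R=\mathcal O(\sqrt{\delta D^2/\epsilon})$ rounds.*

*In both cases, the choice $M=\lceil M_0\rceil$ gives total communication $\mathcal O\big(\frac{R}{\sqrt{1-\rho}}\log\frac{12L}{\delta}\big)$.*

**Theorem 2.** *Under Assumptions 1 and 2, with $\lambda\ge20\delta$, each node needs $\mathcal O(\sqrt{L/\delta})$ gradients per round to ensure (3), even with $352$ in place of $81$.*

For $\lambda=\Theta(\delta)$, the total computation is therefore $\mathcal O(\sqrt{L/\delta}\,R)$, as in TJRS.

### 4.2 Discussion

**Relation to the Original Statement:** Both values of $\lambda$ in Theorem 5 of TJRS exceed $20\delta$. Their residual condition implies (3), and both of their lower bounds on $M$ are at least $M_0$. Theorem 1 thus gives their numbers of rounds with their parameters, and communication bounds that are no larger.

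**Source of the Simplification:** Let $\Phi_r$ be the average of the local losses, each tilted by its entry of $h_r$. Step 3 says exactly that $\nabla\Phi_r(y_r)=P\nabla\Phi_{r-1}(y_r)$. The gradient of $\Phi_{r-1}$ at $z_{r-1}$ is already bounded by the last step length, because $z_{r-1}$ nearly solves a proximal problem. It remains to bound the change in the gradient between $z_{r-1}$ and $y_r$. Up to a step length and a consensus error, the descent inequality controls this change for every $\mu\ge0$. We never have to estimate the distance between consecutive points $y_r$, which is what separates the two cases in TJRS.

**Corrections to the Gossip Subroutine:** The momentum printed in TJRS has $\sqrt{1+\rho^2}$ in the denominator. We read this as a misprint for the standard value in Algorithm 2.

For start (b), TJRS quote the bound $q\le\sqrt2(1-\sqrt{1-\rho})^M$ from Yuan et al. (2022). Whenever that bound is valid, it implies (2) for $M\ge M_0$, so Theorem 1 applies. It is not valid for all $W$ allowed by Assumption 3, and Appendix D shows that the convergence claim itself can then fail. Some correction is therefore necessary. Start (a) gives the full claim for all $W$.

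**Non-accelerated Method:** The same estimates give the guarantee for SPDO (Theorem 3 of TJRS) with its original constants. See Appendix E.

## 5. Conclusion

Accelerated-SPDO can be analyzed with the centralized potential, by one argument for convex and strongly convex problems. The analysis also shows that $\mathcal O((1-\rho)^{-1/2}\log(12L/\delta))$ gossip steps per round suffice in both settings. We do not address whether this remaining logarithm can be removed.

## A. Technical Lemmas

We use one textbook inequality (Nesterov, 2018, Theorem 2.1.5). If $\Phi$ is convex and $L$-smooth on a Euclidean space, then
$$\Phi(x)\ge\Phi(z)+\langle\nabla\Phi(z),x-z\rangle+\tfrac1{2L}\|\nabla\Phi(x)-\nabla\Phi(z)\|^2.\tag{5}$$

**Lemma 1 (Coefficients).** *The sequence $\tau_r$ is nonincreasing, and $A_{r+1}\le(3+\mu/\lambda)A_r$ for $r\ge1$. Moreover, for every $\nu\in[0,\mu]$,*
$$A_R\ge\frac{R^2}{4\lambda},\qquad1+\sqrt{\nu A_R}\ge\Big(1+\sqrt{\frac{\nu}{8\lambda}}\Big)^R.$$

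*Proof.* We have $B_r=1+\mu A_r$, $\tau_0=1$ and $A_1=1/\lambda$. For $r\ge1$,
$$\frac{\tau_r^2}{1-\tau_r}=\frac{a_{r+1}^2}{A_{r+1}A_r}=\frac\mu\lambda+\frac1{\lambda A_r}.$$
The right side decreases in $r$ and is at most $\mu/\lambda+1$. Hence $\tau_r$ decreases, and
$$\frac{A_{r+1}}{A_r}=\frac1{1-\tau_r}=1+\tau_r+\frac{\tau_r^2}{1-\tau_r}\le3+\frac\mu\lambda.$$
Both lower bounds follow by induction from
$$\sqrt{A_{r+1}}-\sqrt{A_r}\ge\frac{a_{r+1}}{2\sqrt{A_{r+1}}}=\sqrt{\frac{1+\mu A_r}{4\lambda}}\ge\frac{1+\sqrt{\nu A_r}}{\sqrt{8\lambda}}.\qquad\square$$

**Lemma 2 (Gossip).** *Let Assumption 3 hold and let $X:=M\sqrt{1-\rho}\ge3.5$. Use start (a), or use start (b) with $W\succeq-\frac\rho2I$. Then Algorithm 2 is $q$-averaging with $q=\sqrt3e^{-X}$.*

*Proof.* If $\rho=0$, the averaging is exact. Otherwise write $\sqrt\gamma=e^{-\kappa}$, so that $\rho=1/\cosh\kappa$ and $1-\rho\le\log\cosh\kappa\le\kappa^2/2$.

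We have $x^{(m)}=p_m(W)x$ for polynomials with $p_m(1)=1$, so averages are preserved. Each eigenvalue of $W$ on the range of $\Pi$ has the form $\rho\cos\phi$ with $\phi\in[0,\pi]$. The numbers $c_m=e^{m\kappa}p_m(\rho\cos\phi)$ satisfy $c_0=1$ and $c_{m+1}=2c_m\cos\phi-c_{m-1}$. Therefore
$$c_m=\cos m\phi+\beta\,\frac{\sin m\phi}{\sin\phi},\qquad\beta=\cos\phi-e^{-\kappa}p_{-1}(\rho\cos\phi),\tag{6}$$
where the ratio is extended by continuity and has absolute value at most $m$.

For start (a), $\beta=\cos\phi\tanh\kappa$. For start (b), $\beta=\cos\phi-e^{-\kappa}$, so
$$c_m=\frac{\cos((m+\frac12)\phi)}{\cos(\phi/2)}+(1-e^{-\kappa})\frac{\sin m\phi}{\sin\phi},$$
and $\cos\phi\ge-\frac12$ gives $\cos(\phi/2)\ge\frac12$. In both cases $|c_M|\le2+M\kappa$. Since $M\kappa\ge\sqrt2X$,
$$|p_M(\rho\cos\phi)|\le(2+M\kappa)e^{-M\kappa}\le(2+\sqrt2X)e^{-\sqrt2X}\le\sqrt3e^{-X}.$$
The last step holds because $(2+\sqrt2X)e^{-(\sqrt2-1)X}$ decreases for $X\ge1$ and is below $1.64$ at $X=3.5$. $\square$

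## B. Proof of Theorem 1

Define on stacks
$$\Phi_r(x)=\frac1n\sum_{i=1}^nf_i(x_i)+\langle h_r,x\rangle.$$
This function is $\mu$-strongly convex and $L$-smooth, with $\nabla\Phi_r=G+h_r$. In particular $g_r=\nabla\Phi_r(z_r)$. Since $\bar h_0=0$ and $P$ preserves averages, $\bar h_r=0$ for all $r$. Hence $\Phi_r=f$ on constant stacks.

We use the potential
$$E_r=A_r\big(f(\bar x_r)-f^\star\big)+\frac{B_r}2\|v_r-x^\star\|^2$$
and four nonnegative numbers:
$$\begin{aligned}s_r&=\tfrac{10}9\|z_r-y_r\|,&u_r&=(1-\tau_r)\|\Pi x_r\|+\tau_r\|\Pi v_r\|,\\t_r&=\|\Pi\nabla\Phi_r(\bar z_r)\|,&b_r&=\|G(z_r)-G(\bar x_r)\|.\end{aligned}$$
Condition (3) reads $\|g_r+\lambda(z_r-y_r)\|\le\lambda s_r/10$. Together with the definitions, it gives
$$\|g_r\|\le\lambda s_r,\qquad\|\Pi y_r\|\le u_r,\qquad\|\Pi z_r\|\le s_r+u_r.\tag{7}$$

### B.1 Useful Lemmas

**Lemma 3 (Descent).** *For $r\ge0$,*
$$E_{r+1}-E_r\le A_{r+1}\Big[-\frac{2\lambda}5s_r^2+\lambda s_ru_r+t_r(s_r+u_r)\Big]-\frac{A_r}{2L}b_r^2.$$

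*Proof.* We drop the index $r$ and write $a,A_+,B_+$ for $a_{r+1},A_{r+1},B_{r+1}$. The quadratic function on stacks
$$\psi(\zeta)=a\langle g,\zeta-z\rangle+\frac{\mu a}2\|\zeta-z\|^2+\frac B2\|\zeta-v\|^2$$
has Hessian $B_+I$ and minimizer $w$. Dropping its middle term and minimizing shows that $\psi(w)\ge a\langle g,v-z\rangle-\frac{a^2}{2B}\|g\|^2$. By strong convexity of $\Phi$,
$$\begin{aligned}af^\star+\frac B2\|v-x^\star\|^2&\ge a\Phi(z)+\psi(x^\star)\\&\ge a\Phi(z)+a\langle g,v-z\rangle-\frac{a^2}{2B}\|g\|^2+\frac{B_+}2\|w-x^\star\|^2.\end{aligned}\tag{8}$$
By (5),
$$Af(\bar x)\ge A\Phi(z)+A\langle g,\bar x-z\rangle+\frac A{2L}b^2.$$
Add these inequalities, and use $A\bar x+av=A_+y-A\Pi x$ and $a^2/B=A_+/\lambda$:
$$E_r\ge A_+\Big[\Phi(z)-f^\star+\langle g,y-z\rangle-\frac{\|g\|^2}{2\lambda}\Big]+\frac{B_+}2\|w-x^\star\|^2-A\langle g,\Pi x\rangle+\frac A{2L}b^2.$$
Completing the square gives
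$$\langle g,y-z\rangle-\frac{\|g\|^2}{2\lambda}=\frac\lambda2\|z-y\|^2-\frac1{2\lambda}\|g+\lambda(z-y)\|^2,\tag{9}$$
which is at least $\frac\lambda2\big(\frac{81}{100}-\frac1{100}\big)s^2=\frac{2\lambda}5s^2$. Three more bounds finish the proof.

- By convexity, (7) and $\bar z=\bar x_{r+1}$, we have $\Phi(z)\ge f(\bar z)+\langle\nabla\Phi(\bar z),\Pi z\rangle\ge f(\bar x_{r+1})-t(s+u)$.
- Since $P$ preserves the average and shrinks the deviation from it, $\|w-x^\star\|\ge\|v_{r+1}-x^\star\|$.
- By (7) and $A=(1-\tau)A_+$, we have $A\langle g,\Pi x\rangle\le A_+\lambda su$. $\square$

**Lemma 4 (Consensus).** *We have $u_0=0$, and $u_{r+1}\le2q(s_r+u_r)$ for $r\ge0$.*

*Proof.* The initial stacks are constant, so $u_0=0$. With $\theta=B_r/B_{r+1}\in(0,1]$, step 5 reads
$$w_r=\theta\Big(v_r-\frac{g_r}{\lambda\tau_r}\Big)+(1-\theta)z_r.\tag{10}$$
Thus $\tau_r\|\Pi w_r\|\le s_r+u_r$ by (7). Since $\tau_{r+1}\le\tau_r$, we get $u_{r+1}\le q\|\Pi z_r\|+q\tau_r\|\Pi w_r\|\le2q(s_r+u_r)$. $\square$

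**Lemma 5 (Tracking).** *We have $t_0\le\delta s_0$, and for $r\ge1$,*
$$t_r\le(\delta+qL)s_r+Lu_r+q\big[\lambda s_{r-1}+L(s_{r-1}+u_{r-1})+b_r\big].$$

*Proof.* Move from $\bar z_r$ to $\bar y_r$ using (1), and then to $y_r$ using smoothness:
$$t_r\le\delta\|z_r-y_r\|+L\|\Pi y_r\|+\|\Pi\nabla\Phi_r(y_r)\|.$$
For $r=0$, the last two terms vanish by the initialization. For $r\ge1$, step 3 gives $\nabla\Phi_r(y_r)=P\big(g_{r-1}+G(y_r)-G(z_{r-1})\big)$. Hence
$$t_r\le\delta\|z_r-y_r\|+L\|\Pi y_r\|+q\|g_{r-1}\|+q\|G(y_r)-G(z_{r-1})\|.\tag{11}$$
Passing through the points $z_r$ and $\bar x_r=\bar z_{r-1}$, we find
$$\|G(y_r)-G(z_{r-1})\|\le Ls_r+b_r+L\|\Pi z_{r-1}\|.$$
Now apply (7). $\square$

### B.2 Main Proof

Define $S,U,T,N\ge0$ by the following sums over $0\le r<R$:
$$S^2=\sum A_{r+1}s_r^2,\quad U^2=\sum A_{r+1}u_r^2,\quad T^2=\sum A_{r+1}t_r^2,\quad N^2=\sum A_rb_r^2.$$
Summing Lemma 3 and using the Cauchy–Schwarz inequality gives
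$$E_R-E_0\le-\frac{2\lambda}5S^2+\lambda SU+T(S+U)-\frac{N^2}{2L}.\tag{12}$$

Since $\mu,\delta\le L$ and $\lambda\ge\delta$, Lemma 1 gives $A_{r+1}\le(4L/\delta)A_r$ for $r\ge1$. By (2),
$$q\sqrt{A_{r+1}}\le\frac{\delta}{12L}\sqrt{A_r}\qquad(r\ge1).$$
Multiply the bounds on $u_r$ and $t_r$ by $\sqrt{A_{r+1}}$ and apply the triangle inequality in $\mathbb R^R$. Lemma 4 yields $U\le\frac\delta{6L}(S+U)$, and therefore
$$U\le\frac{\delta}{5L}S\le\frac S5.$$
Lemma 5 then yields
$$T\le(\delta+qL)S+LU+\frac{\delta}{12L}\big[\lambda S+L(S+U)+N\big]\le\Big(\frac{3\delta}2+\frac\lambda{12}\Big)S+\frac{\delta}{12L}N,$$
where we used $1+\frac1{24}+\frac15+\frac1{10}<\frac32$. Substituting both bounds into (12),
$$E_R-E_0\le\Big(-\frac{2\lambda}5+\frac\lambda5+\frac\lambda{10}+\frac{9\delta}5\Big)S^2+\frac{\delta SN}{10L}-\frac{N^2}{2L}.$$
The last two terms sum to at most $\frac{\delta^2}{200L}S^2\le\frac{\delta}{200}S^2$. Hence
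$$E_R-E_0\le\Big(2\delta-\frac\lambda{10}\Big)S^2\le0.$$
Since $E_0=D^2/2$, this proves (4).

It remains to count rounds. By (4), it suffices that $A_R\ge D^2/(2\epsilon)$. By Lemma 1, this holds when $R\ge\sqrt{2\lambda D^2/\epsilon}$, which is the convex rate. If $\mu>0$, take $\nu=\min\{\mu,\delta\}$. Since $\log(1+t)\ge t/2$ on $[0,1]$, Lemma 1 shows that it also holds when
$$R\ge\sqrt{\frac{32\lambda}\nu}\,\log\Big(1+\sqrt{\frac{\nu D^2}\epsilon}\Big).$$
As $\delta/\nu\le(\mu+\delta)/\mu$, this is the strongly convex rate.

Finally, $M\ge M_0$ implies $M\sqrt{1-\rho}\ge\frac32\log12>3.5$. Lemma 2 then gives $q\le\sqrt3\,(\delta/(12L))^{3/2}=\frac1{24}(\delta/L)^{3/2}$, which is (2). Each round uses at most $3M$ communications. $\square$

## C. Analysis of Computational Complexity

We use the same local solver and the same reduction as TJRS. The solver is described by Nesterov et al. (2021) and builds on Kim and Fessler (2021). Given a convex $L'$-smooth function $F$ with minimizer $\xi^\star$ and a starting point $\xi_0$, it uses $\mathcal O(K)$ gradients and returns $\xi$ with
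$$\|\nabla F(\xi)\|\le\frac{CL'}{K^2}\|\xi_0-\xi^\star\|,$$
where $C$ is an absolute constant.

*Proof of Theorem 2.* Apply the solver to $F=F_{i,r}$ from $\xi_0=y_{r,i}$. This function is $(L+\lambda)$-smooth and $\lambda$-strongly convex. With $K=\lceil\sqrt{20C(L+\lambda)/\lambda}\rceil=\mathcal O(\sqrt{L/\delta})$,
$$\|\nabla F(\xi)\|\le\frac\lambda{20}\|\xi_0-\xi^\star\|\le\frac\lambda{20}\|\xi_0-\xi\|+\frac1{20}\|\nabla F(\xi)\|.$$
Thus $\|\nabla F(\xi)\|^2\le\frac{\lambda^2}{361}\|\xi-\xi_0\|^2$. Sum over the nodes. $\square$

## D. Necessity of the Gossip Correction

This appendix is not used in the proofs above. We show that with start (b) and arbitrary $W$, the choice $M=\lceil C/\sqrt{1-\rho}\rceil$ admits no bound on the number of rounds that is independent of $\rho$. Here $C>0$ is any number independent of $\rho$.

Take $n=2$, $d=1$, $f_1(\xi)=\frac32\xi^2$ and $f_2(\xi)=\frac12\xi^2$, so that $\mu=\delta=1$ and $L=3$. Fix $\lambda\ge20$, start from $x_0=(1,1)$ and solve the subproblems exactly. Let
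$$W=\frac12\begin{pmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{pmatrix},$$
which has eigenvalue $-\rho$ on $e=(1,-1)$. Then $Pe=pe$, and (6) at $\phi=\pi$ gives
$$|p|=\big(1+M(1+\exp(-\kappa))\big)\exp(-M\kappa).$$
As $\rho\to1$, we have $M\to\infty$ and $M\kappa\to\sqrt2C$, so $|p|\to\infty$.

With $H=\operatorname{diag}(3,1)$, the updates are
$$h_r=ph_{r-1}+(p-1)\Pi Hy_r,\qquad z_r=(H+\lambda I)^{-1}(\lambda y_r-h_r),\qquad g_r=\lambda(y_r-z_r).$$
All iterates are polynomials in $p$ with coefficients independent of $\rho$. We claim that for $r\ge1$, the stacks $x_r,v_r,y_r$ have degree $2r-1$, the stacks $h_r,z_r$ have degree $2r$, and the leading coefficient of $z_r$ is a multiple of $e'=(H+\lambda I)^{-1}e$.

Note that $\Pi z_0\ne0$ and $\Pi e'\ne0$. If $r=0$, or if the claim holds for $r$, then (10) shows that the coefficients of $p^{2r}$ in $\Pi z_r$ and $\Pi w_r$ are nonzero and point in the same direction. So $y_{r+1}$ has leading term $cp^{2r+1}e$ with $c\ne0$. Since $\Pi He=2e$, the leading terms of $h_{r+1}$ and $z_{r+1}$ are $2cp^{2r+2}e$ and $-2cp^{2r+2}e'$. This proves the claim.

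The average of $e'$ is nonzero. Hence $f(\bar x_R)=f(\bar z_{R-1})\to\infty$ as $\rho\to1$, for every fixed $R\ge2$. The points $\bar x_0$ and $\bar x_1$ are nonoptimal and independent of $\rho$. For small $\epsilon$, the required number of rounds is therefore unbounded.

One can keep start (b) for all $W$ by using more gossip steps. Indeed, (6) always gives $|c_M|\le1+2M\le\sqrt{2/(1-\rho)}\,(2+\sqrt2X)$. It thus suffices to add $\frac1{2\sqrt{1-\rho}}\log\frac2{1-\rho}$ to $M_0$.

## E. The Non-accelerated Method

SPDO has the same initialization and the same steps 3 and 4 as Algorithm 1, with
$$y_r=v_r,\qquad w_r=\frac{\lambda v_r+\mu z_r-g_r}{\lambda+\mu},\qquad v_{r+1}=Pw_r,\qquad P=W^M.$$

**Theorem 3.** *Let Assumptions 1–3 hold, $\lambda=20\delta$ and $M\ge\frac1{1-\rho}\log\frac{5L}\delta$. Suppose that (3) holds with $10$ in place of $81$. With $\omega=1+\mu/\lambda$, SPDO satisfies*
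$$\sum_{r=0}^{R-1}\omega^r\big(f(\bar z_r)-f^\star\big)\le10\delta D^2.$$
*The weighted average of these errors is therefore at most $10\delta D^2/R$, and at most $\frac{\mu D^2}{2(\omega^R-1)}$ if $\mu>0$.*

*Proof.* Here $q=\rho^M\le\delta/(5L)$, so $q\sqrt\omega\le0.21$. Put $s_r=\|z_r-v_r\|$ and $d_r=\|\Pi w_{r-1}\|$, where $w_{-1}=v_0$. Keep $\Phi_r$ and $t_r$ as before. We have $\|\Pi v_r\|\le qd_r$, and so
$$\|v_r-x^\star\|^2\le\|w_{r-1}-x^\star\|^2-\tfrac{24}{25}d_r^2.$$
Apply (8) with $a=1$ and $B=\lambda$, then (9), then convexity of $\Phi_r$ at $\bar z_r$:
$$f(\bar z_r)-f^\star+\frac{\lambda\omega}2\|w_r-x^\star\|^2\le\frac\lambda2\|w_{r-1}-x^\star\|^2-\frac{9\lambda}{20}(s_r^2+d_r^2)+t_r\Big(s_r+\frac{d_r}5\Big).\tag{13}$$
The residual condition gives $\|g_r\|\le\frac43\lambda s_r$ and $\|w_r-z_r\|\le s_r/(3\omega)$. Also $\|v_r-w_{r-1}\|\le\frac65d_r$. With $s_{-1}=0$, inequality (11) therefore gives
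$$t_r\le\delta s_r+\frac{11\delta}{25}d_r+\Big(\frac43q\lambda+\frac{\delta}{15\omega}\Big)s_{r-1}.$$
Let $S^2,V^2,T^2$ be the sums of $\omega^rs_r^2$, $\omega^rd_r^2$, $\omega^rt_r^2$ over $0\le r<R$. Then
$$T\le\Big(\delta+0.28\lambda+\frac\delta{15}\Big)S+\frac{11\delta}{25}V\le\frac\lambda3\Big(S+\frac V5\Big).$$
Hence $T(S+V/5)\le\frac{26\lambda}{75}(S^2+V^2)\le\frac{9\lambda}{20}(S^2+V^2)$. Multiply (13) by $\omega^r$, sum over $r$, and apply the Cauchy–Schwarz inequality to the last term. $\square$
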